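# HOW MUCH CAN DIRECTION HELP? A SUPEREXPONENTIAL SEPARATION FOR RANKING TREE DEPTH WITH ONE GRAPH FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that, from a root-marking input, depth on the complete binary tree of height $H$ costs coefficient norm $O(H)$ for a polynomial in the directed self-looped walk and at least $2^H/6$ for the undirected one. We ask how far this separation can be pushed. We keep the walks, the input and the single scalar filter, and allow all binary trees. First, we prove that *ranking* the nodes by depth with unit margin costs the undirected walk $2^{\Theta(H^2)}$ in the worst case, while the directed walk needs $O(H)$. The lower bound is on the range of the output, so no choice of degree or basis avoids it. Second, we settle the two neighbouring tasks. Classifying by depth has worst-case undirected cost $2^{\Theta(H)}$. Approximating depth to error $1/4$ can be impossible at any cost, already on 13 nodes. Third, on supercritical Galton–Watson trees with offspring support $\{0,1,2\}$, undirected ranking of the first $H$ generations costs $H^{\Omega(H)}$ almost surely on survival.

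## 1 INTRODUCTION

Spectral graph networks usually symmetrize the edges before filtering. Anonymous (2027) measure what this costs on a hierarchy. Their Theorem 4 compares two polynomial filters on a complete binary tree, both started from a marker at the root. The directed filter approximates depth with coefficient norm linear in the height, and the undirected filter needs an exponential norm. The cause is dilution of the marker among the $2^H$ leaves.

That result concerns one family of trees and an affine read-out, and its authors place other bases and nonlinear read-outs outside its scope. **It leaves open whether the price of symmetrizing can be more than exponential.** Dilution alone suggests that it cannot, since in any binary tree the marker reaches every node with weight at least $4^{-H}$.

We show that the answer depends on the read-out (Table 1). We make three contributions:

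1. **A superexponential separation, tight up to the constant in the exponent.** Every binary tree can be ranked by depth with one undirected filter of norm $(4/3)^{H^2/2+O(H\log H)}$. On an explicit tree the optimum is $(4/3)^{H^2/4+O(H\log H)}$ (Theorem 1).
2. **The limits on either side.** For regression, the undirected cost can be infinite (Theorem 2). For classification, it is at most exponential on every binary tree (Theorem 3), so there the known bound can be improved only in its base.
3. **Random trees.** Superexponential ranking cost and impossible regression both occur almost surely on surviving supercritical Galton–Watson trees with offspring support $\{0,1,2\}$ (Theorem 4).

Table 1: Least coefficient norm of one filter from the root marker, in the worst case over binary trees of height $H\ge 8$.

| task | read-out | directed walk | undirected walk |
|---|---|---|---|
| classify | softmax | $\le 4H$ | $2^{\Theta(H)}$ |
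| rank | monotone | $\le 4H$ | $2^{\Theta(H^2)}$ |
| approximate | affine | $\le 2H$ | $\infty$ |

## 2 RELATED WORK

**Polynomial filters.** The model is that of GPR-GNN (Chien et al., 2021), in which all channels share one polynomial. The closest result is Theorem 4 of Anonymous (2027). Its proof gives the lower bound $2^H/3$ for ranking and for classification, and we know of no larger one. Wang & Zhang (2022) prove that linear spectral filters are universal when the eigenvalues are distinct and the input misses no frequency. Our trees fall outside these hypotheses. Bianchi (2026) studies conditioning and cancellation in equivalent parameterizations of a filter, whereas our ranking bound holds for every parameterization. Geisler et al. (2024) test distance regression on trees with multilayer spectral models.

**Over-squashing and control energy.** Over-squashing (Alon & Yahav, 2021) concerns the weakness of a distant signal. Our bound instead comes from exact linear relations between outputs at different nodes. Exponential costs are also known for steering symmetric networks to a worst-case target from few nodes (Pasqualetti et al., 2014).

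**Spectra of trees.** Reducing level-symmetric trees to three-term recurrences is standard (Rojo & Soto, 2005). Planting limbs with matching spectra in a random tree goes back to Schwenk (1973). The reversal identity behind Lemma 1 is a variant of the classical symmetry of continuants. Lemma 3 is a positivity statement for connection coefficients, of the kind studied by Askey (1971), and we prove it directly. The identity behind Theorem 3 is a case of the formula of Bapat et al. (2006) for the inverse of the exponential distance matrix.

## 3 PRELIMINARIES

**Trees and walks.** Let $T$ be a rooted tree with height $H$ and depth function $d$. It is *binary* if every node has at most two children. The directed walk $P$ stays or moves to the parent, each with probability $1/2$, and is absorbed at the root. The undirected walk, called $P_{\rm sym}$ by Anonymous (2027), is

$$(Sf)(v)=\frac{f(v)+\sum_{u\sim v}f(u)}{\deg v+1}.$$

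It is self-adjoint for the norm $\|f\|_\pi^2=\sum_v(\deg v+1)f(v)^2$. Throughout, $\theta=4/3$.

**Filters.** The input is $b=\mathbf 1-e_{\rm root}$. An *undirected output* is $f=q(S)b+c\mathbf 1$, where $q(\lambda)=\sum_k\gamma_k\lambda^k$ has any degree and $c\in\mathbb R$ is free. Its *cost* is $\|\gamma\|_1$. Since $S\mathbf 1=\mathbf 1$, using $e_{\rm root}$ in place of $b$ gives the same outputs at the same costs. Every spectral function of $S$ is a polynomial in $S$, so non-polynomial filters give no further outputs.

**Three tasks.** We say that $f$

- *approximates* depth if $\|f-d\|_\infty\le 1/4$;
- *ranks* $T$ if $f(u)\ge f(v)+1$ whenever $d(u)<d(v)$;
- *classifies* $T$ if its values on the different levels lie in intervals at pairwise distance at least $1$, in any order.

If $f$ approximates depth then $-2f$ ranks, and ranking implies classifying. If a monotone $\Lambda$-Lipschitz read-out of $f$ approximates depth, then one of $\pm2\Lambda f$ ranks. Up to scaling, $f$ classifies exactly when logits affine in $f$ can give every node its depth as the unique top class. We write $R(T)$ for the infimum cost of an undirected output that ranks $T$.

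**Range.** The entries of $S^kb$ lie in $[0,1]$. On a binary tree, self-adjointness also gives $\|q(S)e_{\rm root}\|_\infty\le\sqrt{3/2}\,\max_{{\rm spec}(S)}|q|$. Hence

$$\max f-\min f\;\le\;\min\Big\{\|\gamma\|_1,\ \sqrt6\max_{{\rm spec}(S)}|q|\Big\}.\tag{1}$$

A lower bound on the range therefore also bounds the coefficient norm in any basis bounded by $1$ on $[-1,1]$, such as the Chebyshev or Bernstein basis.

**The directed side.** Theorem 4(i) of Anonymous (2027) states that $\|\frac12\sum_{k<K}P^kb-d\|_\infty\le5e^{-K/8}$ for $K\ge4H$ on the complete binary tree. Since $(P^kb)(v)$ depends only on $k$ and $d(v)$, this holds on every tree of height $H$. For $H\ge6$, taking $K=4H$ gives the directed column of Table 1.

## 4 THE SEPARATION THEOREMS

### 4.1 Mirror pairs

A *limb* with word $(k_1,\dots,k_N)$ is a non-root node together with all its descendants, of the following shape. The leaves have height $0$, the top node has height $N$, and each node of height $h\ge1$ has $k_h\ge 1$ children, all of height $h-1$.

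A *mirror pair* consists of a limb $A$ with word $(k_1,\dots,k_N)$ and a limb $B$ with the reversed word, whose top nodes have the same parent, the *apex*. The pair *of order $m$* has $A$-word $(1,\dots,1,2,\dots,2)$, with $m$ copies of each letter. Thus $A$ is a complete binary tree whose leaves continue as paths, and $B$ is a path that ends in a complete binary tree.

A word defines polynomials $p_h$ of degree exactly $h$, with $p_h(1)=1$, by

$$p_0=1,\qquad p_1=2\lambda-1,\qquad p_{h+1}=\big((k_h+2)\lambda-1\big)p_h-k_hp_{h-1}.\tag{2}$$

**Lemma 1 (Coupling).** *Let the input $\xi$ be constant on a mirror pair $A\cup B$, and let $f=q(S)\xi+c\mathbf 1$. Then $f$ takes a single value $f_A(h)$ at height $h$ of $A$, and a single value $f_B(h)$ at height $h$ of $B$. Moreover, one linear functional $L$ on polynomials satisfies both $f_A(h)=L(p^A_h)$ and $f_B(h)=L(p^B_h)$ for $0\le h\le N$.*

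The output on one limb thus determines the output on the other. For a ranking $f$, define the level maxima and their gaps by

$$\mu_j=\max_{d(v)=j}f(v),\qquad \delta_j=\mu_j-\mu_{j+1}\ge1 .$$

**Lemma 2 (Gap amplification).** *Let $f=q(S)\xi+c\mathbf 1$ rank $T$. Suppose $\xi$ is constant on a mirror pair of order $m$ whose nodes of height $h$ have depth $j$, where $2\le h\le m+1$. Then*

$$\delta_j\ge(\theta^{h-1}-1)\,\delta_{j+1}.$$

Both proofs are in Appendix A.

### 4.2 Ranking costs $2^{\Theta(H^2)}$

**Theorem 1 (Ranking separation).** *Let $H\ge8$.*

(i) *Every binary tree of height $H$ is ranked by an undirected filter of degree $H$ and cost at most $\theta^{H^2/2+O(H\log H)}$.*

(ii) *There is a binary tree $T_H$ of height $H$ on which every undirected output that ranks has*

$$\max f-\min f\ge\theta^{H^2/4-O(H\log H)}.$$

*For this tree the leading exponent is exact: $R(T_H)=\theta^{H^2/4+O(H\log H)}$.*

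*Proof sketch.* (i) The marker first reaches the nodes of level $j$ with weights that differ by a factor $O(\theta^j)$. Coefficients that decrease by slightly more than this factor keep each level above the next. (ii) Hang mirror pairs of all orders up to about $H/2$ near the root. Lemma 2 then multiplies the gap by about $\theta^{\min(j,H-j)}$ at level $j$, and these exponents sum to about $H^2/4$. Appendix A gives the full proof. □

Marking many more nodes does not remove the obstruction.

**Corollary 1 (Many markers).** *For $H\ge8$ there is a binary tree of height $H$ with the following property. If $\xi$ is constant outside at most $2^{H/2}/H$ nodes and $f=q(S)\xi+c\mathbf 1$ ranks the tree, then $\max f-\min f\ge\theta^{H^2/16-O(H)}$.*

### 4.3 Regression can be impossible

**Theorem 2 (Error floor).** *For integers $\beta\ge2$ and $H\ge3$, let $T$ consist of the mirror pair with word $(1,\dots,1,\beta)$ of length $H-1$, rooted at its apex. Every undirected output satisfies*

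$$\|f-d\|_\infty\ge\frac{(\beta-1)(H-2)}{2(H+\beta-3)}.$$

The proof is in Appendix A. For $\beta=2$ and $H\ge4$ the tree is binary and the error is at least $1/3$. At $H=4$ it has 13 nodes. For $\beta=H^2$ the error is at least $(H-3)/2$, while a constant prediction has error $H/2$. The automorphism bound of Anonymous (2027, Theorem 1) is zero here, because an automorphism that fixes the root preserves depth.

### 4.4 Classification stays exponential

**Theorem 3 (Classification).** *Every binary tree of height $H\ge2$ is classified by an undirected filter of degree below $14(H+1)$ and cost at most $2^{11(H+1)}$. On the complete binary tree, classification costs at least $2^H/3$.*

The filter, given in Appendix A, approximates a multiple of $(-1/2)^{d(v)}$. This function distinguishes the levels but does not keep them in order. The extra factor of $H$ in the exponent of Theorem 1 is therefore the price of ordering them.

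## 5 RANDOM TREES

Small mirror pairs occur by chance, and Lemma 2 may use a different pair at each level.

**Theorem 4 (Galton–Watson trees).** *Let the offspring distribution have support $\{0,1,2\}$ and mean greater than $1$. Let $T^{(H)}$ be the tree cut at depth $H$. Almost surely on survival, no undirected output approximates depth on $T^{(H)}$ once $H$ is large, and every undirected output that ranks $T^{(H)}$ has*

$$\max f-\min f\ge H^{(\log_2\theta-o(1))H},\qquad\log_2\theta=0.415\ldots$$

The proof is in Appendix A.

## 6 LIMITATIONS

(i) *Constants.* We locate the worst-case coefficient of $H^2$ in Theorem 1 only between $1/4$ and $1/2$. For random trees, a gap remains between $H^{\Omega(H)}$ and $2^{O(H^2)}$. (ii) *One filter.* The ranking bounds concern one scalar output. With a separate filter per level, $4^jS^je_{\rm root}$ already tests whether $d(v)\le j$ on a binary tree. (iii) *Operator and input.* We treat the row-normalized self-looped walk and inputs that are constant on the mirror pairs, which excludes random features. (iv) *Scale.* The ranking bounds are asymptotic, and we make no claim about trained models on shallow benchmarks.

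## 7 CONCLUSION

For one filter applied to a root marker on binary trees, the exponential separation of Anonymous (2027) has the right worst-case form for classification. For ranking, the worst-case undirected cost rises to $2^{\Theta(H^2)}$, and for regression it is infinite. The directed walk performs all three tasks at linear cost.

## A PROOFS

### A.1 Coupling

**Proof of Lemma 1.** *Reversal.* Put $g=2\lambda^2-\lambda-1$ and $r_h=\lambda p_h-p_{h-1}$. Then (2) becomes

$$\binom{p_{h+1}}{r_{h+1}}=G\,D_{k_h}\binom{p_h}{r_h},\qquad G=\begin{pmatrix}2\lambda-1&1\\ g&\lambda\end{pmatrix},\qquad D_k=\begin{pmatrix}1&0\\0&k\end{pmatrix},$$

and $(p_1,r_1)^\top$ is the first column of $G$. Hence $p_{N+1}=[GD_{k_N}G\cdots D_{k_1}G]_{11}$.

Let $J={\rm diag}(1,g)$. Over the field of rational functions, $G^\top=J^{-1}GJ$, and $J$ commutes with every $D_k$. Transposing the product therefore reverses the word and conjugates by $J$. Neither transposition nor conjugation by $J$ changes the $(1,1)$ entry, so $p^A_{N+1}=p^B_{N+1}$.

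*Invariance.* Let $\mathcal V$ be the vector space of node signals for which a functional $L$ as in the statement exists. It contains $\xi$ and $\mathbf 1$: take $L$ to be a multiple of evaluation at $\lambda=1$.

Let $f\in\mathcal V$. Its functional is constrained only in degrees at most $N$. The common polynomial $p_{N+1}$ has degree $N+1$, so we may choose $L(p_{N+1})=f({\rm apex})$. For a node $v$ of height $h$ in either limb, with $k_0=0$, equation (2) gives

$$(Sf)(v)=\frac{L(p_{h+1}+p_h+k_hp_{h-1})}{k_h+2}=L(\lambda p_h).$$

So $Sf\in\mathcal V$, with functional $p\mapsto L(\lambda p)$. Thus $q(S)\xi+c\mathbf 1\in\mathcal V$. □

### A.2 Positivity and gap amplification

Let $a_h$ be the polynomials (2) for the all-ones word, and $\tilde a_h$ those for the all-twos word. Put $y=3\lambda-1$ and define $U_j$ by $\sum_jU_jt^j=(1-yt+t^2)^{-1}$. These are the Chebyshev polynomials of the second kind in $y/2$, so

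$$U_iU_j=U_{i+j}+U_{i-1}U_{j-1},\qquad U_{-1}=0.\tag{3}$$

By induction, every $U_iU_j$ lies in the cone $\mathcal C$ of nonnegative combinations of the $U_k$.

For the all-ones word, $r_1=g$, $r_2=yg$, and $r_{h+1}=yr_h-r_{h-1}$ for $h\ge2$. Thus $r_{j+1}=gU_j$. Using $3\lambda a_{j+1}=a_{j+2}+a_{j+1}+a_j$, we get

$$gU_j=\lambda a_{j+1}-a_j=\tfrac13\,(a_{j+2}+a_{j+1}-2a_j).\tag{4}$$

**Lemma 3 (Positivity).** *For $n\ge0$ we have $\tilde a_{n+2}-a_{n+2}=gW_n$, where $\deg W_n\le n$ and $W_n-3(\theta^{n+1}-1)U_n\in\mathcal C$.*

**Proof.** *Step 1: a generating function.* The difference $\Delta_h=\tilde a_h-a_h$ has $\Delta_0=\Delta_1=0$. By (2) and (4), it satisfies $\Delta_{h+1}=(4\lambda-1)\Delta_h-2\Delta_{h-1}+gU_{h-1}$. Since $4\lambda-1=\theta y+\frac13$, we obtain $\Delta_{n+2}=gW_n$ with

$$\sum_nW_nt^n=\frac1{(1-t/3+2t^2-\theta yt)\,(1-yt+t^2)}.$$

Let $Z(\tau)=\sum_n z_n\tau^n$ be the formal power series that solves

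$$(1-\tau+18\tau^2)Z=1+16\tau^2Z^2.$$

Put $\zeta=Z(t/3)$ and $X=\theta t\zeta$. Then $\zeta\cdot(1-t/3+2t^2-\theta yt)=1-yX+X^2$. The generating function therefore equals $\zeta\sum_iU_iX^i\sum_jU_jt^j$, and

$$W_n=\sum_{i+j+l=n}\theta^i\,3^{-l}\,\big([\tau^l]Z^{i+1}\big)\,U_iU_j.\tag{5}$$

*Step 2: the coefficients of $Z$.* We have $z_0=z_1=1$, $z_2=-1$, and for $n\ge3$,

$$z_n=z_{n-1}+14z_{n-2}+16\sum_{i=1}^{n-3}z_iz_{n-2-i}.$$

This gives $z_3,\dots,z_6=13,15,165,807$. Let $n\ge7$ and suppose $0<z_3\le\dots\le z_{n-1}$. The only negative terms of the sum are those with $i=2$ and $i=n-4$, which total $-2z_{n-4}$. The terms with $i=1$ and $i=n-3$ total $2z_{n-3}\ge2z_{n-4}$. Hence $z_n\ge z_{n-1}$.

*Step 3: the powers of $Z$.* Write $Z=F+E$ with $F=1+\tau-\tau^2+4\tau^3+4\tau^4$. By Step 2, $E=9\tau^3+11\tau^4+165\tau^5+\cdots$ has nondecreasing coefficients. So both $E$ and $(1-\tau)E$ have nonnegative coefficients. In increasing degree, the first powers of $F$ have these coefficients:

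- $F^2$: 1, 2, −1, 6, 17, 0, 8, 32, 16.
- $F^3$: 1, 3, 0, 7, 36, 15, 11, 132, 108, 16, 144, 192, 64.
- $F^4$: 1, 4, 2, 8, 59, 56, 18, 300, 433, 96, 624, 1280, 608, 512, 1280, 1024, 256.
- $F^5$: 1, 5, 5, 10, 85, 131, 55, 530, 1175, 525, 1559, 4740, 3380, 2720, 8800, 9344, 4480, 6400, 8960, 5120, 1024.

Every $F^k$ with $k\ge3$ is a product of copies of $F^3$, $F^4$ and $F^5$, so its coefficients are nonnegative. The partial sums of the coefficients of $F$ and of $F^2$ are positive. Hence $F^j/(1-\tau)$ has nonnegative coefficients for every $j\ge0$, and so does $F^jE=\frac{F^j}{1-\tau}\cdot(1-\tau)E$.

By the binomial theorem, $Z^k-F^k$ has nonnegative coefficients. So the only negative coefficients in any $Z^k$ with $k\ge1$ are $[\tau^2]Z=[\tau^2]Z^2=-1$.

*Step 4: cancellation.* The only terms of (5) with a negative coefficient are $-\frac19U_{n-2}$, present for $n\ge2$, and $-\frac\theta9U_1U_{n-3}$, present for $n\ge3$. By (3), the terms with $l=0$ sum to

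$$\Big(\sum_{i=0}^n\theta^i\Big)U_n+\sum_{i=1}^{n-1}\theta^i\,U_{i-1}U_{n-i-1}.$$

The second sum contains $\theta U_{n-2}$ for $n\ge2$ and $\theta^2U_1U_{n-3}$ for $n\ge3$. These absorb the two negative terms. Finally, $\sum_{i=0}^n\theta^i=3(\theta^{n+1}-1)$. □

**Proof of Lemma 2.** For $i\le m+1$ we have $p^A_i=a_i$ and $p^B_i=\tilde a_i$. Let $L$ be the functional of Lemma 1. Since $f$ ranks, $f_A$ increases with height, so (4) gives $L(gU_k)\ge0$ for $k\le h-2$. By Lemma 3 and (4),

$$\begin{aligned}f_B(h)-f_A(h)=L(gW_{h-2})&\ge(\theta^{h-1}-1)\big(f_A(h)+f_A(h-1)-2f_A(h-2)\big)\\&\ge(\theta^{h-1}-1)\big(f_A(h)-f_A(h-2)\big).\end{aligned}$$

By definition, $f_B(h)\le\mu_j$ and $f_A(h-2)\le\mu_{j+2}$. Ranking gives $f_A(h)\ge\mu_{j+1}$. So the left side is at most $\delta_j$, and $f_A(h)-f_A(h-2)\ge\delta_{j+1}$. □

### A.3 Ranking

**Proof of Theorem 1(i).** For $v$ at depth $j$, let $w(v)$ be the product of $1/(\deg u+1)$ over the $j$ non-root nodes $u$ on the path from $v$ to the root. Then $S^k(v,{\rm root})$ is $0$ for $k<j$ and is $w(v)$ for $k=j$.

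For $k>j$ it is at most $\binom kjw(v)$. Indeed, a walk to the root makes its first upward crossings of the $j$ path edges in order. For each choice of $j$ times, the Markov property bounds the probability of making these crossings at those times by $w(v)$.

Let $w_j^+$ and $w_j^-$ be the largest and smallest values of $w$ on level $j$, and put $\kappa_j=w_j^+/w_j^-$. Each factor of $w$ is $1/3$ or $1/4$, except for a factor $1/2$ when $v$ is a leaf. Hence

$$w_j^-\ge4^{-j},\qquad w^+_{j+1}\le w_j^+/2,\qquad\kappa_j\le\tfrac32\theta^j.$$

Set $\gamma_H=4^H$, $\gamma_j=3(j+1)\kappa_j\gamma_{j+1}$ and $f=\sum_{k=0}^H\gamma_kS^ke_{\rm root}$. For $k\ge j$ we have $\binom kj\gamma_k\le\gamma_j/(k-j)!$. So $\gamma_jw(v)\le f(v)\le e\,\gamma_jw(v)$ on level $j$. If $d(u)=j$ and $d(v)=j+1$, then

$$f(u)-f(v)\ge\gamma_jw_j^--e\,\gamma_{j+1}w_{j+1}^+\ge(3-e/2)\,\gamma_{j+1}w_j^+\ge1.$$

Thus $f$ ranks $T$, and

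$$R(T)\le2\gamma_0=2\cdot12^H\,H!\prod_{j<H}\kappa_j.\tag{6}$$

Inserting $\kappa_j\le\frac32\theta^j$ proves (i). □

**Proof of Theorem 1(ii).** *The tree.* Choose $s\in\{\lceil\log_2H\rceil,\lceil\log_2H\rceil+1\}$ so that $H-s=2m+1$ is odd. Take a complete binary tree of height $s$, and make $m$ of its leaves the apexes of mirror pairs of orders $1,\dots,m$. The resulting binary tree $T_H$ has height $H$, and $b$ is constant on every pair.

*Lower bound.* For $1\le i\le m$, the nodes of height $i+1$ in the pair of order $i$ have depth $s+i$. Lemma 2 gives

$$\delta_{s+i}\ge(\theta^i-1)\,\delta_{s+i+1}.$$

For $2\le h\le m$, the nodes of height $h$ in the pair of order $m$ have depth $H-h$. Lemma 2 gives

$$\delta_{H-h}\ge(\theta^{h-1}-1)\,\delta_{H-h+1}.$$

These inequalities cover every level from $s+1$ to $H-2$, and $\delta_{H-1}\ge1$. With $c_0=\prod_{i\ge1}(1-\theta^{-i})>0$,

$$\max f-\min f\ge\delta_{s+1}\ge\prod_{i=1}^m(\theta^i-1)\prod_{i=1}^{m-1}(\theta^i-1)\ge c_0^2\,\theta^{m^2}.\tag{7}$$

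Here $m^2=H^2/4-O(H\log H)$. By (1), the same bound holds for $R(T_H)$.

*Upper bound.* For $j\le s$ we have $\kappa_j\le2$. For $j>s$, the path to a node at depth $j$ has $s$ non-root nodes with two children, followed by $j-s$ nodes of one limb. Of the latter, at most $m$ have two children and at most $m+1$ have fewer. The number of these limb nodes with two children therefore lies between $\max(0,j-s-m-1)$ and $\min(j-s,m)$. These two bounds differ by at most $\min(j,H-j)$.

So $\kappa_j\le2\theta^{\min(j,H-j)}$ for all $j$. Since $\sum_j\min(j,H-j)\le H^2/4$, equation (6) completes the proof. □

**Proof of Corollary 1.** Choose $s\in\{\lceil H/2\rceil,\lceil H/2\rceil+1\}$ with $H-s=2m+1$. On the leaves of a complete binary tree of height $s$, hang $\lfloor2^s/m\rfloor>2^{H/2}/H$ disjoint pairs of each order $1,\dots,m$. The input is constant on at least one pair of each order. So (7) holds, now with $m=H/4-O(1)$. □

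### A.4 Regression, classification and random trees

**Proof of Theorem 2.** Let $N=H-1$. For $h\le N$ we have $p_h^A=a_h$. The difference $p_h^B-a_h$ is $0$ at $h=1$, is $(\beta-1)g$ at $h=2$, and then obeys the recurrence of the $U_j$. It therefore equals $(\beta-1)gU_{h-2}$. By Lemma 1 and (4), for $2\le h\le N$,

$$f_B(h)-f_A(h)=\tfrac{\beta-1}3\big(f_A(h)+f_A(h-1)-2f_A(h-2)\big).$$

Summing over $h$ gives

$$\sum_{h=2}^N\big(f_B(h)-f_A(h)\big)=\tfrac{\beta-1}3\big(f_A(N)+2f_A(N-1)-f_A(1)-2f_A(0)\big).$$

Let $\varepsilon=\|f-d\|_\infty$. On both limbs, depth equals the same constant minus height. So the left side is at least $-2\varepsilon(N-1)$, and the right side is at most $-(\beta-1)(N-1-2\varepsilon)$. Rearranging gives the claim. The argument is unchanged when the pair sits inside a larger tree. □

**Proof of Theorem 3.** *An exact identity.* Let $\varphi(v)=(-1/2)^{d(v)}$. At a non-root node with $k$ children,

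$$(S\varphi)(v)=\frac{-2+1-k/2}{k+2}\,\varphi(v)=-\tfrac12\varphi(v).$$

If the root has $k\in\{1,2\}$ children, it follows that $(S+\frac12I)\varphi=\eta\,e_{\rm root}$ with $\eta=\frac3{2(k+1)}<1$.

*A spectral gap.* We have

$$\big\langle x,(S+\tfrac{11}{24}I)x\big\rangle_\pi=\sum_v\big(1+\tfrac{11}{24}(\deg v+1)\big)x_v^2+2\sum_{\{u,v\}\text{ an edge}}x_ux_v.$$

For a parent $u$ and its child $v$, use $2x_ux_v\ge-\frac23x_u^2-\frac32x_v^2$. The coefficient of $x_v^2$ that remains at a node with $k\le2$ children is $(10-5k)/24$ off the root and $(35-5k)/24$ at the root. Both are nonnegative, so ${\rm spec}(S)\subset[-\frac{11}{24},1]$.

*The filter.* Let $Q(\lambda)=(2-6\lambda)/5$, so that $|Q|\le19/20$ on this interval. Put $K=14(H+1)$ and $q_K=\frac65\sum_{k<K}Q^k$. Then $(\lambda+\frac12)q_K=1-Q^K$, and so

$$f:=2^H\eta\,q_K(S)e_{\rm root}=2^H\varphi-2^HQ(S)^K\varphi.$$

Since $\|\varphi\|_\pi^2\le4\sum_j2^j4^{-j}\le8$ and $\|\cdot\|_\infty\le\|\cdot\|_\pi/\sqrt2$, the last term has uniform norm at most $2^{H+1}(19/20)^K\le1$.

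The numbers $2^H(-1/2)^j$ for $0\le j\le H$ are distinct integers, all congruent modulo $3$. They differ by at least $3$, so $f$ classifies $T$. The coefficient norm is submultiplicative, so the cost is at most $2^{H+1}(8/5)^K\le2^{11(H+1)}$.

*Lower bound.* The proof of Theorem 4(ii) of Anonymous (2027) shows that, on the complete binary tree, the outputs at a leaf and at its parent differ by at most $3\|\gamma\|_12^{-H}$. Classification requires a difference of at least $1$. □

**Proof of Theorem 4.** Let $Y_i$ be the size of generation $i$, and fix $\nu$ strictly between $1$ and the mean offspring number. For bounded offspring, $Y_i/\mathbb EY_i$ has a positive limit almost surely on survival (Kesten & Stigum, 1966). On that event, $Y_i\ge\nu^i$ for all large $i$.

Let $\rho>0$ be the least of the three offspring probabilities, and put $m_j=\lfloor\log_2j-2\log_2\log_2j\rfloor$ for large $j$. A pair of order $m_j$ together with its apex has at most $(m_j+5)2^{m_j}=o(j)$ nodes. Given the tree up to depth $j-m_j$, each node of that depth is independently the apex of such a pair with probability at least $\rho^{o(j)}$.

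The probability that $Y_{j-m_j}\ge\nu^{j-m_j}$ and no such apex exists is therefore at most $\exp(-\nu^{j-m_j}\rho^{o(j)})$, which is summable in $j$. By the Borel–Cantelli lemma, almost surely on survival there is $j_0$ such that these pairs exist for all $j\ge j_0$.

The pair for $j$ has its nodes of height $m_j+1$ at depth $j$. It lies entirely in $T^{(H)}$ when $j\le j_1:=\lfloor H-\log_2H\rfloor-1$. By Lemma 2, every ranking output satisfies

$$\delta_{j_0}\ge\prod_{j=j_0}^{j_1}(\theta^{m_j}-1)=\theta^{(1-o(1))H\log_2H}=H^{(\log_2\theta-o(1))H}.$$

The same probability estimate shows that, almost surely on survival, some node is the apex of the pair with word $(1,1,2)$. Once $T^{(H)}$ contains this pair, the proof of Theorem 2 gives $\|f-d\|_\infty\ge1/3$ for every undirected output. □
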